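# Multi-Objective Online Learning When Only One Unknown Scalarization Is Stable

Claude

*Autonomous unpublished manuscript*

Jiang et al. [10] bound the dynamic regret of their algorithm DR-OMMD by $O(V_T^{1/3}T^{2/3})$, where $V_T$ bounds the temporal variability of every objective. From the same feedback, we obtain the rate

$$\min\{(V_*V_T)^{1/6}T^{2/3},\ V_*^{1/5}T^{4/5}\},$$

up to factors made explicit in Theorem D.1. Here $V_*\le V_T$ is the variability of the most stable weighted sum of the objectives. The learner knows neither these weights nor $V_*$. The new rate is smaller whenever $V_*\ll V_T$, and it can be sublinear when $V_T$ is linear. A matching lower bound shows that its exponents are optimal among dimension-free guarantees.

Section A discusses earlier work, and Section B fixes the setting. Section C gives the algorithm. Section D states the upper and lower bounds, which are proved in Sections E and F.

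## A Related Work

We discuss two related fields and then credit the techniques we use.

### A.1 Online Learning

For one objective, Besbes et al. [2] obtain $O(V_T^{1/3}T^{2/3})$ by restarting gradient descent. Zhang et al. [17] adapt to unknown $V_T$ at a logarithmic cost. A learner that can minimize each past loss attains $O(V_T)$ [3]. We study the weaker feedback used by DR-OMMD, namely gradients at the played point.

### A.2 Multi-Objective Optimization and Bandits

The closest work is [10, Theorem 4.6 and Corollary E.2], which is the best bound we know in this setting. Our work differs in two ways. First, DR-OMMD is anchored at weights chosen in advance, whereas we compete with weights chosen in hindsight. Second, the tightness argument of [10] uses identical objectives, so it covers only $V_*=V_T$.

Shafiei and Marecek [15] analyze a proximal-gradient method for time-varying objectives. Weights are learned online in [1] for games, and by entropic updates in [4] for offline optimization. Guan and Xu [9] ask whether an unknown easy objective helps in adversarial bandits. For static regret, with easiness measured by cumulative loss, their answer is negative. Our lower bounds share their idea of hiding which objective is easy.

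### A.3 Techniques

Our gradient table comes from SAGA [5], and our potential resembles the dual objective of SDCA [16]. Querying uphill recalls sharpness-aware minimization [7]. We also use domain shrinkage [6], accuracy certificates [11], cyclic monotonicity [14], and the center-of-gravity method [13]. Lower bounds from maxima of affine functions with hidden directions go back to [12].

The new ingredients are the potential inequality of Lemma E.3 and the two indistinguishable sequences in Section F.2.

## B The Setting and the Variability Budgets

Let $T,m\ge2$, and let $\mathcal S_m$ be the probability simplex. Unmarked norms are Euclidean. The compact convex set $\mathcal X\subset\mathbb R^n$ has diameter at most $1$ and contains the ball of radius $\rho\in(0,1/2]$ about the origin. Every nontrivial compact convex set has this form in its affine hull, after translation and scaling.

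The loss $F_t=(f_t^1,\dots,f_t^m)$ has convex, $1$-Lipschitz coordinates, which need not be smooth. After playing $x_t\in\mathcal X$, the learner sees only $\nabla F_t(x_t)\in\mathbb R^{n\times m}$, whose columns are subgradients of norm at most $1$. The loss may depend on past decisions, but not on the learner's random draw in round $t$. For diameter $D$ and gradient bound $G$, divide the budgets below by $GD$ and multiply the regret bounds by $GD$.

The dynamic regret is the sum of the Pareto suboptimality gaps:

$$R_{\rm MOD}(T)=\sum_{t=1}^T\Delta_t(x_t),\qquad \Delta_t(x)=\max_{u\in\mathcal X}\min_i\big(f_t^i(x)-f_t^i(u)\big).$$

This agrees with [10, Proposition 3.1], because every $u$ is weakly dominated by a Pareto optimal point. For every $\lambda\in\mathcal S_m$,

$$0\le\Delta_t(x)\le\lambda^\top F_t(x)-\min_{u\in\mathcal X}\lambda^\top F_t(u)\le1. \tag{1}$$

Write $\operatorname{Var}(f)=\sum_{t<T}\sup_{\mathcal X}|f_t-f_{t+1}|$. We assume that budgets $1\le V_*\le V_T\le U_T$ satisfy, on every run,

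$$\min_{\lambda\in\mathcal S_m}\operatorname{Var}(\lambda^\top F)\le V_*,\qquad \max_i\operatorname{Var}(f^i)\le V_T,\qquad \sum_{t<T}\sup_{\mathcal X}\|F_t-F_{t+1}\|_\infty\le U_T.$$

Let $\lambda^*$ attain the first minimum. The middle condition is the assumption of [10]. It implies the other two with $V_*=V_T$ and $U_T=mV_T$.

## C The Algorithm

### C.1 Certified Multiple Descent

The algorithm takes an accuracy $\epsilon\in(0,1]$ and an integer window length $1\le\tau\le2\epsilon^{-2}$. Set

$$\mu=\rho\epsilon,\qquad \eta=\mu/4,\qquad N=\lceil16/(\rho\epsilon^2)\rceil,\qquad \mathcal K=(1-\epsilon)\mathcal X.$$

Its state consists of matrices $H_1,\dots,H_N\in\mathbb R^{n\times m}$, with mean $\bar H$, and a vector $c\in\mathbb R^m$. Define

$$\psi(h)=\min_{z\in\mathcal K}\Big(\langle h,z\rangle+\frac\epsilon2\|z\|^2\Big),\qquad \omega(\lambda)=\sum_i\lambda_i\log\lambda_i,$$

$$\Phi(\lambda)=c^\top\lambda+\psi(\bar H\lambda)+\frac{\mu}{2N}\sum_{j=1}^N\|H_j\lambda\|^2+\frac6\epsilon\,\omega(\lambda).$$

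The gradient $\nabla\psi(h)=\Pi_{\mathcal K}(-h/\epsilon)$ is $1/\epsilon$-Lipschitz, and $\omega$ is $1$-strongly convex for $\|\cdot\|_1$. Thus minimizing $\Phi$ is a strongly convex problem.

**Algorithm 1** Certified Multiple Descent (CMD)

Start with $c=0$ and all $H_j=0$. For each window $W$ of $\tau$ consecutive rounds:

1. Set $\lambda=\arg\min_{\mathcal S_m}\Phi$, $h_j=H_j\lambda$, $\bar h=\bar H\lambda$, $z=\Pi_{\mathcal K}(-\bar h/\epsilon)$ and $a=\bar h+\epsilon z$. These stay fixed during $W$. For the first round $t$ of $W$, set $w_t=z$.
2. For each $t\in W$:
   - Draw $j_t$ uniformly from the indices not yet drawn in $W$.
   - Play $x_t=w_t+\mu h_{j_t}$ and observe $J_t=\nabla F_t(x_t)$.
   - Set $D_t=J_t-H_{j_t}$, $d_t=D_t\lambda$ and $w_{t+1}=\Pi_{\mathcal K}(w_t-\eta(a+d_t))$.
   - Update $c\leftarrow c-D_t^\top x_t/N$ and $H_{j_t}\leftarrow J_t$.
3. Compute the certificate $Z_W=\max_{u\in\mathcal K}\sum_{t\in W}\langle a+d_t,w_t-u\rangle$.

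Since $\rho h_j\in\mathcal X$, every decision lies in $(1-\epsilon)\mathcal X+\epsilon\mathcal X=\mathcal X$.

The analysis has three steps. The certificates bound the expected regret. Large certificates force $\min\Phi$ to grow. Finally, $\min\Phi\le\Phi(\lambda^*)=O(V_*)$, although the algorithm never needs to identify $\lambda^*$.

### C.2 An Adaptive Version for Unknown $V_*$

Let $\epsilon_0=\min\{1,(V_T/T)^{1/3}\}$. The algorithm A-CMD runs stages with $\epsilon=T^{-1/3},2T^{-1/3},4T^{-1/3},\dots$, as long as $\epsilon\le\epsilon_0$. In each stage, put

$$\tau=1+\lfloor\epsilon T/U_T\rfloor,\qquad \Gamma=\rho^2\epsilon^5\tau T.$$

This $\tau$ is admissible because $\epsilon^3\le U_T/T$. The algorithm has two versions, according to the rule used in all its stages.

**(a) Entropic weights.** Start CMD afresh. End the stage after the first window at which the sum of its certificates exceeds $700\epsilon T$.

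**(b) Centroid weights.** Put $k=\lceil3m\log T\rceil$. If $\Gamma<k$, the stage ends at once. Otherwise set $\mathcal C=\mathcal S_m$ and run $k$ epochs. Each epoch starts CMD afresh, with $\lambda$ frozen at the centroid of $\mathcal C$. It ends after the first window with $c^\top\lambda>\Gamma/k$. Then replace $\mathcal C$ by $\{\lambda'\in\mathcal C:c^\top\lambda'\le c^\top\lambda\}$.

If every stage ends, run restarted gradient descent [2] on any fixed scalarization for the remaining rounds.

## D Theoretical Analysis

### D.1 The Dynamic Regret Bounds

Define

$$\mathcal M(V,U)=\min\{(VU)^{1/6}T^{2/3},\ V^{1/5}T^{4/5}\},$$

$$\mathcal E=\min\{(U_T\log m)^{1/7}T^{5/7},\ (\log m)^{1/6}T^{5/6}\}.$$

**Theorem D.1.** *There is an absolute constant $C$ such that A-CMD with rule (a) satisfies*

$$\mathbb E R_{\rm MOD}(T)\le C\min\Big\{V_T^{1/3}T^{2/3},\ \rho^{-2/5}\big(\mathcal M(V_*,U_T)+\mathcal E\big)\Big\},$$

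*and A-CMD with rule (b) satisfies*

$$\mathbb E R_{\rm MOD}(T)\le C\min\Big\{V_T^{1/3}T^{2/3},\ \rho^{-2/5}\mathcal M(V_*\,m\log T,\,U_T)\Big\}.$$

***Remark.*** With $U_T=mV_T$, the only budget the algorithm needs is $V_T$, as for DR-OMMD. With $V_T=U_T=\infty$ it needs none, and it keeps the bounds that involve only $V_*$.

***Remark.*** The term $\mathcal E$ can be dropped if $T^{1/4}(\log m)^{3/4}\le V_*\le T$. Indeed, $\epsilon=\mathcal M(V_*,U_T)/T$ satisfies $\max\{\epsilon^5T,\epsilon^6T^2/U_T\}=V_*$ and $\epsilon\ge(V_*/T)^{1/3}$. Hence $\max\{\epsilon^6T,\epsilon^7T^2/U_T\}=\epsilon V_*\ge\log m$, which means $\epsilon T\ge\mathcal E$.

The table compares the rates for fixed $m$ and $\rho$, ignoring logarithms.

| $V_*$ | $V_T$ | DR-OMMD [10] | Theorem D.1 |
|---|---|---|---|
| $1$ | $T^{1/2}$ | $T^{5/6}$ | $T^{3/4}$ |
| $1$ | $T$ | $T$ | $T^{4/5}$ |
| $T^{1/2}$ | $T$ | $T$ | $T^{9/10}$ |

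### D.2 The Tightness of the Bounds

The lower bounds hold even if the learner knows all budgets and also observes $F_t(x_t)$.

**Theorem D.2.** *Let $1\le V\le U\le T$, and let $\mathcal X$ be a Euclidean ball of diameter $1$ whose dimension exceeds a fixed polynomial in $T$. For every randomized algorithm, there is a fixed two-objective sequence with budgets $V_*=V$ and $V_T=U_T=U$ on which*

$$\mathbb E R_{\rm MOD}(T)\ge\mathcal M(V,U)/1024.$$

Duplicating an objective extends this to every $m\ge2$. On such balls, the minimax regret is therefore $\Theta(\mathcal M(V,U))$ for $V\ge T^{1/4}(\log m)^{3/4}$. For smaller $V$, it is determined within a factor $O((m\log T)^{1/5})$.

### D.3 Comparison with Linearization and DR-OMMD

If $\lambda^*$ were known, linearization would give $V_*^{1/3}T^{2/3}$. The rate $(V_*V_T)^{1/6}T^{2/3}$ is the geometric mean of this rate and that of [10].

Our improvement uses randomization and depends on $\rho$. Neither feature can be removed. In particular, no tuning of DR-OMMD attains it.

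**Proposition D.3.** *Let $m=2$.*

*(i) On a ball in $\mathbb R^3$, every deterministic algorithm has regret at least $T/64$ on some sequence in which one objective never changes.*

*(ii) There is a polytope of diameter at most $1$, depending on $T$, on which every randomized algorithm has expected regret at least $T/256$ for some sequence with $V_*=1$.*

We leave open the optimal dependence on $\rho$ and the factor $(m\log T)^{1/5}$ for small $V_*$. Our results concern Euclidean geometry and dynamic regret only. A-CMD stores $O(T^{2/3}/\rho)$ gradient matrices, so it uses more memory than DR-OMMD.

## E Proofs of the Regret Bounds

Complete the last window with copies of $F_T$. This adds no variability and cannot reduce the regret. For A-CMD it leaves at most $2T$ rounds.

Put $\beta=\eta\epsilon\tau$. The parameter choices give

$$\beta\le1,\qquad N\ge32\epsilon^{-2}\ge16\tau,\qquad \frac{N\epsilon}4\ge\frac1\eta,\qquad \frac\tau N\le\beta,\qquad \frac N\beta\le\frac{68}{\rho^2\epsilon^4\tau}=\frac{68\epsilon T}{\Gamma}. \tag{2}$$

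### E.1 The Certificate Bounds the Regret

Let $U_W=\sum_{t:\,t,t+1\in W}\sup_{\mathcal X}\|F_t-F_{t+1}\|_\infty$.

**Lemma E.1.** *Conditionally on the history before $W$, and for any weights fixed at its start,*

$$\mathbb E\sum_{t\in W}\Delta_t(x_t)\le\mathbb E\big[Z_W+3\epsilon\tau+2(\tau-1)U_W\big].$$

*Proof.* Write $f_t=\lambda^\top F_t$ and $g_t=J_t\lambda$. Let $x^\circ$ minimize the first $f_t$ of the window, and put $u=(1-\epsilon)x^\circ$. These points are determined before any index is drawn in $W$.

In each of the other $\tau-1$ rounds, $f_t(x^\circ)-\min f_t\le2U_W$. By (1) and convexity,

$$\sum_{t\in W}\Delta_t(x_t)\le\sum_{t\in W}\langle g_t,w_t-u\rangle+(\mu+\epsilon)\tau+2(\tau-1)U_W.$$

Now write $g_t=(a+d_t)-\epsilon z+(h_{j_t}-\bar h)$. The first part contributes at most $Z_W$, and the second at most $\epsilon\tau$.

For the third part, suppose $s<\tau$ indices have already been drawn in $W$. Let $S$ be the sum of $h_j-\bar h$ over these indices. Given everything before the draw of $j_t$, the mean of $h_{j_t}-\bar h$ is $-S/(N-s)$. Distinct centered draws without replacement have nonpositive expected inner product, so $\mathbb E\|S\|^2\le s$. Since $w_t-u$ is determined before the draw,

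$$\mathbb E\langle h_{j_t}-\bar h,w_t-u\rangle\le\frac{\sqrt\tau}{N-\tau}\le\frac\epsilon2.$$

The lemma follows because $\mu\le\epsilon/2$. ■

### E.2 Variability Bounds the Potential

**Lemma E.2.** *At every time, $c^\top\lambda\le2\operatorname{Var}(\lambda^\top F)+1$ for all $\lambda\in\mathcal S_m$.*

*Proof.* Write $f_t=\lambda^\top F_t$. Consider an index drawn at times $t_1<\dots<t_l$ in the current run of CMD. Put $g_i=J_{t_i}\lambda$ and $\xi_i=x_{t_i}$, with $g_0=0$ and $\xi_{l+1}=0$. The contribution of this index to $Nc^\top\lambda$ is

$$\begin{aligned}
-\sum_{i=1}^l\langle g_i-g_{i-1},\xi_i\rangle
&=\sum_{i=1}^l\langle g_i,\xi_{i+1}-\xi_i\rangle
\le\sum_{i=1}^l\big(f_{t_i}(\xi_{i+1})-f_{t_i}(\xi_i)\big)\\
&=f_{t_l}(0)-f_{t_1}(\xi_1)+\sum_{i<l}(f_{t_i}-f_{t_{i+1}})(\xi_{i+1}).
\end{aligned}$$

The first difference is at most $\operatorname{Var}(f)+1$, and the last sum is at most $\operatorname{Var}(f)$. Undrawn indices contribute zero. Averaging over the $N$ indices proves the claim. ■

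### E.3 Large Certificates Raise the Potential

**Lemma E.3.** *Let $\Phi$ and $\Phi^+$ be the potential before and after a window $W$ played with weights $\lambda$. Let $\lambda'\in\mathcal S_m$. If $\lambda$ minimizes $\Phi$, or if $\lambda'=\lambda$, then*

$$\Phi^+(\lambda')-\Phi(\lambda)\ge\frac\beta N\,(Z_W-2\epsilon\tau).$$

*Proof.* A superscript $+$ denotes the state after $W$, and sums over $t$ run over $W$. Put

$$\nu=\lambda'-\lambda,\qquad q=\|\nu\|_1,\qquad h'=\bar H^+\lambda',\qquad v=\Pi_{\mathcal K}(-h'/\epsilon),$$

$$Q=\sum_t\|d_t\|^2,\qquad r(u)=\sum_t\langle a+d_t,w_t-u\rangle.$$

The optimality condition for $z$ is

$$\langle a,u-z\rangle\ge0\qquad\text{for all }u\in\mathcal K. \tag{3}$$

**(i) The inner descent.** For $u\in\mathcal K$, the projection step gives

$$\langle a+d_t,w_{t+1}-u\rangle\le\frac{\|w_t-u\|^2-\|w_{t+1}-u\|^2-\|w_t-w_{t+1}\|^2}{2\eta}.$$

Add $\langle d_t,w_t-w_{t+1}\rangle\le\frac\eta2\|d_t\|^2+\frac1{2\eta}\|w_t-w_{t+1}\|^2$ and sum over $t$. The sum $\sum_t\langle a,w_t-w_{t+1}\rangle$ telescopes and is nonpositive by (3). Therefore

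$$r(u)\le\frac{\|u-z\|^2}{2\eta}+\frac\eta2Q.$$

Let $u^*$ maximize $r$ on $\mathcal K$, and take $u=(v+\beta u^*)/(1+\beta)$. Since $r$ is affine, $\beta\le1$ and $\|u^*-z\|\le1$,

$$r(v)+\beta Z_W\le\frac{\|v-z\|^2+\beta^2}{\eta}+\eta Q. \tag{4}$$

**(ii) An exact expansion.** Let $y_j=z+\mu h_j$ and $p=c+\frac1N\sum_jH_j^\top y_j$. Then $p$ is the gradient of $\Phi-\frac6\epsilon\omega$ at $\lambda$. Since $x_t-y_{j_t}=w_t-z$, the updates give

$$c^++\frac1N\sum_j(H_j^+)^\top y_j=p-\frac1N\sum_tD_t^\top(w_t-z).$$

The definition of $\psi$ gives

$$\psi(h')-\psi(\bar h)=\langle h'-\bar h,z\rangle+\langle h'+\epsilon z,v-z\rangle+\frac\epsilon2\|v-z\|^2.$$

Expand each $\|H_j^+\lambda'\|^2$ around $h_j$ and use these two identities. This yields $\Phi^+(\lambda')-\Phi(\lambda)=\mathrm I+\mathrm{II}+\mathrm{III}$, where

$$\begin{aligned}
\mathrm I&=p^\top\nu+\frac6\epsilon\big(\omega(\lambda')-\omega(\lambda)\big),\\
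\mathrm{II}&=-\frac1N\sum_t\langle D_t\lambda',w_t-z\rangle+\langle h'+\epsilon z,v-z\rangle+\frac\epsilon2\|v-z\|^2,\\
\mathrm{III}&=\frac\mu{2N}\sum_j\|H_j^+\lambda'-h_j\|^2.
\end{aligned}$$

**(iii) Bounding the terms.** We have $\mathrm I\ge3q^2/\epsilon$. This is trivial if $\nu=0$. Otherwise it follows from the optimality of $\lambda$ and the strong convexity of $\omega$.

Keeping only the drawn indices in $\mathrm{III}$ gives

$$\mathrm{III}\ge\frac\mu{2N}\sum_t\|d_t+J_t\nu\|^2\ge\frac\mu{2N}\Big(\frac Q2-\tau q^2\Big)\ge\frac{\eta Q}N-\frac{q^2}\epsilon.$$

In $\mathrm{II}$, substitute $D_t\lambda'=d_t+D_t\nu$ and $h'+\epsilon z=a+\frac1N\sum_td_t+\bar H^+\nu$. By (3), the inner products with $a$ and $d_t$ total

$$\frac1N\Big(-r(v)+\sum_t\langle a,w_t-z\rangle+(N-\tau)\langle a,v-z\rangle\Big)\ge-\frac{r(v)}N.$$

The inner products with $D_t\nu$ and $\bar H^+\nu$ total at least

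$$-\frac{2\tau q}N-q\|v-z\|\ge-\frac{2q^2}\epsilon-\frac{\epsilon\tau^2}{N^2}-\frac\epsilon4\|v-z\|^2.$$

On adding the bounds, the terms in $q^2$ cancel. By (2) and (4),

$$\begin{aligned}
N\big(\Phi^+(\lambda')-\Phi(\lambda)\big)
&\ge-r(v)+\frac{\|v-z\|^2}\eta+\eta Q-\frac{\epsilon\tau^2}N\\
&\ge\beta Z_W-\frac{\beta^2}\eta-\frac{\epsilon\tau^2}N
\ge\beta(Z_W-2\epsilon\tau).\qquad ■
\end{aligned}$$

### E.4 Proof of Theorem D.1

*Proof.* For each rule, we find $\epsilon_*\ge T^{-1/3}$ such that two properties hold on every run:

- **(P1)** The certificates of a stage sum to at most $O(\epsilon T)$.
- **(P2)** A stage with $\epsilon\ge\epsilon_*$ never ends.

Since $\Gamma\ge\rho^2\max\{\epsilon^5T,\epsilon^6T^2/U_T\}$, we have

$$\epsilon T\ge\rho^{-2/5}\mathcal M(V,U_T)\ \Rightarrow\ \Gamma\ge V,\qquad\quad \epsilon T\ge\rho^{-2/5}\mathcal E\ \Rightarrow\ \Gamma\ge\frac{\log m}\epsilon. \tag{5}$$

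We also use $\psi(0)=0$, $\psi\le0$ and $\omega\le0$.

**Rule (a).** Each certificate is at most $4\tau\le8\epsilon T$, so the stopping rule gives (P1).

Initially $\min\Phi=-6(\log m)/\epsilon$. By Lemma E.2, at all times

$$\min\Phi\le\Phi(\lambda^*)\le2V_*+1+\mu/2\le4V_*.$$

Apply Lemma E.3 with $\lambda'=\arg\min\Phi^+$ and sum over any initial sequence of windows of the stage. By (2),

$$\sum_WZ_W\le4\epsilon T+\frac{68\epsilon T}\Gamma\Big(4V_*+\frac{6\log m}\epsilon\Big).$$

Take $\epsilon_*=\rho^{-2/5}(\mathcal M(V_*,U_T)+\mathcal E)/T$. For $\epsilon\ge\epsilon_*$, (5) bounds the right side by $684\epsilon T$. This proves (P2).

**Rule (b).** A window changes $c^\top\lambda$ by at most $2\tau/N\le1/8$. During an epoch, $\Phi(\lambda)$ therefore rises by at most $\Gamma/k+1/8+\mu/2\le2\Gamma/k$. Apply Lemma E.3 with $\lambda'=\lambda$ and sum over at most $k$ epochs. This gives $\sum_WZ_W\le140\epsilon T$, which is (P1).

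Take $\epsilon_*=\rho^{-2/5}\mathcal M(4kV_*,U_T)/T$. If $\epsilon\ge\epsilon_*$, then $\Gamma/k\ge4V_*$ by (5). Consider the set

$$\mathcal C^*=(1-1/T)\lambda^*+\mathcal S_m/T.$$

Since $\|c\|_\infty\le4T/N\le T$, Lemma E.2 gives $c^\top\lambda'\le2V_*+2\le4V_*$ for all $\lambda'\in\mathcal C^*$. At each cut, $c^\top\lambda>4V_*$. So the cut is a proper halfspace through the centroid, and it retains $\mathcal C^*$.

Grünbaum's theorem [8] states that such a halfspace contains at most a $1-1/e$ fraction of the volume of a convex body. The set $\mathcal C^*$ has a $T^{-(m-1)}$ fraction of the volume of $\mathcal S_m$. Since $(1-1/e)^k<T^{-(m-1)}$, fewer than $k$ cuts occur. This proves (P2).

**Summing the stages.** Lemma E.1 and the tower property give

$$\mathbb E[\text{regret during the stages}]\le\mathbb E\sum_W\big[Z_W+3\epsilon\tau+2(\tau-1)U_W\big],$$

where each window uses the parameters of its stage. By (P1) and the choice of $\tau$, a stage contributes at most $O(\epsilon T)$ to this sum. By (P2), every stage that starts has $\epsilon\le\min\{\epsilon_0,2\epsilon_*\}$. The accuracies double, so the total is $O(\min\{\epsilon_0,\epsilon_*\}T)$.

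The last stage has $\epsilon>\epsilon_0/2$, so restarted gradient descent is reached only if $\epsilon_0<2\epsilon_*$. Use batches of length $b=\lceil\epsilon_0^{-2}\rceil$. Static regret in a batch is at most $\sqrt b$. Comparing with the first minimizer of each batch, as in Lemma E.1, bounds the dynamic regret by $(T/b+1)\sqrt b+2bV_T$. This is $O(\epsilon_0T)$ when $V_T\le T$. When $V_T>T$, the same conclusion follows from (1). ■

## F Proofs of the Lower Bounds

Write $x=(\xi,y)$, where $\xi$ is a scalar with $|\xi|\le1/2$ on $\mathcal X$.

### F.1 Two Indistinguishable Sequences

Let $\gamma>0$. Let $A_t,B_t,\tilde A_t$ be random convex functions on the whole $y$-space, independent of the learner's coins. Define

$$F_t^+=(A_t+\gamma\xi,\ B_t-\gamma\xi),\qquad F_t^-=(B_t+\gamma\xi,\ A_t-\gamma\xi).$$

The oracle returns the subgradient of least norm, which depends only on the function near the query.

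**Lemma F.1.** *Let $(\xi_t,y_t)$ be the learner's decisions against $(\tilde A_t+\gamma\xi,\tilde A_t-\gamma\xi)$. Suppose that, with probability at least $1/2$, the following hold for all $t$:*

*(i) $A_t=B_t=\tilde A_t$ in a neighborhood of $y_t$.*

*(ii) Some $u_t$ satisfies $(\pm1/4,u_t)\in\mathcal X$, $A_t(u_t)\le A_t(y_t)$ and $B_t(u_t)\le B_t(y_t)-\gamma$.*

*Then some realization of $F^+$ or $F^-$ forces expected regret at least $\gamma T/16$.*

*Proof.* Use the same coins in all three runs. On the stated event, (i) and induction show that their decisions coincide.

If $\xi_t\ge0$, compare with $(-1/4,u_t)$ under $F_t^+$. The first objective improves by at least $\gamma/4$. The second improves by at least $\gamma-\gamma(\xi_t+1/4)\ge\gamma/4$. If $\xi_t<0$, the same holds under $F_t^-$ with the comparator $(1/4,u_t)$.

Hence the two expected regrets sum to at least $\gamma T/8$. Averaging gives the required realization. ■

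### F.2 Proof of Theorem D.2

*Proof.* **Parameters.** Put $\epsilon=\mathcal M(V,U)/T\in[T^{-1/3},1]$ and $\tau_0=\max\{1,\epsilon T/U\}$. Then $\epsilon^5\tau_0T\le V$. Also $\tau_0\le\epsilon^{-2}$, because $\epsilon^3\le U/T$. Set

$$\tau=\lceil\tau_0\rceil,\qquad L=\lceil1/(\epsilon^2\tau_0)\rceil,\qquad \gamma=\frac1{32\sqrt{L\tau}},\qquad \theta=\frac\gamma T.$$

It follows that $\epsilon/64\le\gamma\le\epsilon/32$ and $L^2\tau\ge1/(\epsilon^4\tau_0)$.

Round $T$ up to a multiple $T'$ of $L^2\tau$. Divide $\{1,\dots,T'\}$ into blocks of length $L^2\tau$, and divide each block into windows of length $\tau$. Let $I(t)$ and $W(t)$ be the block and window containing $t$.

Give each $s\le T'$ its own group of $M=\lceil2TT'/\theta^2\rceil$ coordinates of $y$. Choose $e_s$ uniformly among the standard basis vectors of that group, independently over $s$. These vectors are orthonormal, and the dimension used is polynomial in $T$.

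**Losses.** Put $\theta_{t,t}=\theta$, and $\theta_{t,s}=-\theta$ for $s\ne t$. For $S\subseteq I(t)$ with $|S|\le L$, define

$$\ell_{t,S}(y)=\frac1{2\sqrt L}\sum_{s\in S}\big(\langle e_s,y\rangle+\theta_{t,s}\big),\qquad A_0(y)=\tfrac12\|y_+\|-\gamma,$$

where $y_+$ is the coordinatewise positive part. Each of our three functions is the maximum of $A_0$ and a family of the $\ell_{t,S}$:

- $A_t$ uses all such $S$, including the empty set.
- $B_t$ uses those with $|S|=L$ or $S\cap W(t)\ne\emptyset$.
- $\tilde A_t$ uses those contained in $\{1,\dots,t\}$.

All are convex and $1/2$-Lipschitz, so the objectives are $1$-Lipschitz.

**Variability.** Since $\ell_{t,S}\le\frac12\|y_+\|+\theta$, we have $A_0\le B_t\le A_t\le A_0+2\gamma$. Thus each of $A_t$ and $B_t$ changes by at most $2\gamma$ between consecutive rounds. Within a block, $A_t$ changes by at most $\theta$ per round. The same holds for $B_t$ within a window. Therefore

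$$\operatorname{Var}(A)\le\frac{2\gamma T}{L^2\tau}+\gamma\le\frac V{16}+\gamma\le V,$$

$$\sum_{t<T}\sup_{\mathcal X}\|F^\pm_t-F^\pm_{t+1}\|_\infty\le\frac{2\gamma T}\tau+\gamma\le\frac U{16}+\gamma\le U.$$

So every realization of either sequence meets the budgets.

**Condition (i).** Consider the open set

$$O_t=\{y:|\langle e_s,y\rangle|<\theta\text{ for all }s\ge t\}.$$

On $O_t$, deleting an index $s>t$ from $S$ increases $\ell_{t,S}$, so $A_t=\tilde A_t$. Any set omitted by $B_t$ has $|S|<L$ and $t\notin S$. Adding $t$ to it increases $\ell_{t,S}$ on $O_t$ and gives a set used by $B_t$. Hence also $A_t=B_t$ on $O_t$.

In the run against $\tilde A$, the decision $y_t$ depends only on the coins and $e_1,\dots,e_{t-1}$. For $s\ge t$, we therefore have $\mathbb E\langle e_s,y_t\rangle^2\le1/M$. By Markov's inequality and a union bound, $y_t\in O_t$ for all $t$ with probability at least $1-TT'/(M\theta^2)\ge1/2$.

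**Condition (ii).** Take

$$u_t=-\frac18\Big(\frac1{\sqrt\tau}\sum_{s\in W(t)}e_s+\frac1{L\sqrt\tau}\sum_{s\in I(t)}e_s\Big).$$

Then $\|u_t\|\le1/4$, so $(\pm1/4,u_t)\in\mathcal X$. Also $A_0(u_t)=-\gamma$.

If $S$ meets $W(t)$, the first sum gives $\ell_{t,S}(u_t)\le-2\gamma+\theta\le-\gamma$. If $|S|=L$, the second sum gives the same bound. Every other $S$ omits $t$, so $\ell_{t,S}(u_t)\le0$. Thus $B_t(u_t)\le-\gamma$ and $A_t(u_t)\le0$. For $y_t\in O_t$, the empty set gives $B_t(y_t)=A_t(y_t)\ge0$.

Lemma F.1 now yields expected regret at least $\gamma T/16\ge\epsilon T/1024$. ■

### F.3 Proof of Proposition D.3

*Proof.* (i) On the ball of radius $1/2$ in $\mathbb R^3$, write $x=(\xi,y^1,y^2)$. Run the algorithm against the constant loss

$$\big(|y^1|/2+\xi/8,\ \ |y^2|/2-\xi/8\big).$$

Let $s_t^i\in\{\pm1\}$ be the sign of $y_t^i$, with $+1$ at zero, and use it as the subgradient of the absolute value.

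Replacing $|y^2|$ by $s_t^2y^2$ in each round $t$ changes no observation and keeps the first objective constant. When $\xi_t\ge0$, the point $(-1/4,0,-s_t^2/4)$ then improves both objectives by at least $1/32$. Replacing $|y^1|$ instead gives the same gap when $\xi_t<0$. One of the two sequences has regret at least $T/64$.

(ii) Let $M=4T^2$, $\theta=1/(16T)$, $\gamma=1/16$, and

$$\mathcal X=[-\tfrac14,\tfrac14]\times\{y\in\mathbb R^M:y\ge0,\ \|y\|_1\le\tfrac14\}.$$

Draw independent uniform basis vectors $e_t$. Put $B_t(y)=\tilde A_t(y)=-\langle e_t,y\rangle/2$ and $A_t=\max\{B_t,-\theta\}$. On $\mathcal X$ we have $-\theta\le A_t\le0$, so $\operatorname{Var}(A)\le1$.

Since $y_t$ is independent of $e_t$, Markov's inequality gives

$$\Pr\big(B_t(y_t)\le-\theta\big)\le\frac1{8M\theta}=\frac1{2T}.$$

Thus, with probability at least $1/2$, both conditions of Lemma F.1 hold in every round with $u_t=e_t/4$. The lemma gives expected regret at least $T/256$. ■
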